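\documentclass{amsart}
\usepackage{amsmath, amsthm, amssymb, bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\CURL}{\mathbf{curl}\,}
\newcommand{\HCurl}{H(\mathbf{curl})}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\en}[1]{\left\| #1 \right\|_*}

\title[MG for 3D $H(\mathbf{curl})$ with two rough coefficients]{Nearly linear time multigrid for 3$D$ $\HCurl$ problems with two rough coefficients of separated ranges}
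\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the operator $\CURL\alpha\,\CURL+\beta$, discretized by lowest order N\'ed\'elec elements on a uniform refinement, with $N$ elements of size $h$, of a fixed mesh of axis-parallel bricks. Both coefficients may take a different positive value on every fine element. If $h^2\max\beta\le\min\alpha$ on each initial brick, we construct a randomized preconditioner with bounded condition number that is set up and applied in $N\log^{O(1)}N$ exact arithmetic operations. The bounds are independent of the contrast and the geometry of both coefficients. For unrestricted coefficients the cost is the same and the condition number is $O(\chi)$, where $\chi$ is an explicit measure of the overlap between the ranges of $\alpha$ and $h^2\beta$. We also have $\chi=1$ if either coefficient is arbitrary and the other is constant on each initial brick, with arbitrary jumps. The method is a W--cycle for the coupling between an electric and a magnetic network, each compressed by nonoverlapping substructuring.
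\end{abstract}

\maketitle

\section{Introduction}
Our subject is the three-dimensional boundary value problem
\begin{equation}\label{eq:model}
\begin{aligned}
\CURL(\alpha\,\CURL\bu)+\beta\bu&=\bm f &&\text{in }\Omega,\\
\bm n\times\bu&=0 &&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
The domain $\Omega$ is made of axis-parallel bricks, which form an initial mesh $\cT_0$. It need not be convex or simply connected. The coefficients $\alpha$ and $\beta$ are positive. The weak form of \eqref{eq:model} is posed in $H_0(\mathbf{curl};\Omega)$ with the bilinear form
\begin{equation}
a(\bu,\bv)=\int_\Omega\alpha\,\CURL\bu\cdot\CURL\bv\,d\bm x+\int_\Omega\beta\,\bu\cdot\bv\,d\bm x .
\end{equation}

Every implicit time step for Maxwell's equations leads to such a problem. There $\alpha$ is proportional to the inverse permeability, and $\beta$ combines permittivity and conductivity. In composites, windings and voxel models, both can change by many orders of magnitude from one fine element to the next. We ask when the discrete problem can still be solved at a cost close to its size.

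For constant coefficients, optimal methods are due to Hiptmair \cite{Hip}, Arnold, Falk and Winther \cite{AFW}, and Hiptmair and Xu \cite{HX}. Oh \cite{Oh} proposed V--cycle methods with nonoverlapping substructuring smoothers, and named coefficients with jumps and nonconvex domains as remaining challenges for the theory. Estimates that allow jumps are available when the coefficients are constant on subdomains, under further hypotheses; see \cite{Tos,DW,XZ,Hu}. The robust multilevel method of \cite{Tom} treats $\HCurl$ in two dimensions. For coefficients that no coarse mesh resolves, there are two-level results: spectral coarse spaces \cite{BDNT}, and a two-grid bound independent of the jumps in $\alpha$ \cite{SBFKS}. These do not give a nearly linear bound on the total work in three dimensions.

Scalar diffusion problems with an arbitrary coefficient can be solved in nearly linear time, because they reduce to graph Laplacians \cite{ST,BHV}. The algebraic counterpart of the curl--curl operator is the $1$-Laplacian of a complex. Nearly linear solvers for it \cite{CFMNPW,BN} require bounded Betti numbers, and the $N^{8/5}$ solver of \cite{DZ} requires weights of order one. General $1$-Laplacians \cite{DKPZ} and indefinite time-harmonic Maxwell problems \cite{Aug} can encode arbitrary sparse linear systems.

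We show that \eqref{eq:model} can be solved in nearly linear time with \emph{both} coefficients rough, provided that the mesh resolves the length
\begin{equation}\label{eq:skin}
\ell=\min_{T\in\cT_0}\Bigl(\frac{\min_T\alpha}{\max_T\beta}\Bigr)^{1/2}.
\end{equation}
This is a worst-case skin depth, formed from the extreme values on an initial element. For fixed $\cT_0$, lowest order elements on a uniform refinement, and coefficients that are constant on each fine element, our randomized method reduces the energy error by a factor $\delta$ in
\[
(1+h/\ell)\,N\log^{O(1)}N\,\log(2/\delta)
\]
exact arithmetic operations. The condition $h\le\ell$ puts no upper bound on $\alpha$ and no lower bound on $\beta$. Both contrasts are therefore unrestricted, and so are the shapes and the topology of the material regions. The same cost, without the factor $1+h/\ell$, holds if one coefficient is arbitrary and the other has arbitrary jumps across $\cT_0$ only. All these statements follow from Theorem~\ref{thm:main}. We know of no earlier nearly linear bound, independent of contrast, in which both coefficients vary on the scale of the fine mesh.

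The idea is as follows. The coefficient $\beta$ defines an electric network on the edges of the mesh, and $\alpha$ defines a magnetic network on its faces. Once gradients are removed, the problem becomes $I+F^tF$, where $F$ is the linking form between the circulations of the two networks. We prove that, up to logarithms, $F$ can be applied with error $2^k$ at cost $N/2^k$, using only data on the boundaries of substructures that are $2^k$ elements wide. An error of this size is harmless for $4^kI+F^tF$. Successive shifted problems differ by a factor of four, so two recursive calls per level suffice. Level $k$ is then visited $2^k$ times, and each level costs about $N$ in total.

We use several known tools: the graph algorithms of \cite{KS,DKPRS}, the nesting of approximate Schur complements along a separator tree as in \cite{DGGLPSY}, and the Chebyshev stabilization of Axelsson and Vassilevski \cite{AV}. The new steps are the compression of $F$, with constants independent of both coefficients, and its use in a multilevel cycle.

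Section~\ref{sec:fem} introduces the discrete problem and the parameter $\chi$. The algorithm is given in Section~\ref{sec:mg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:conclusions} discusses the limits of the result.

\section{Finite element discretization}\label{sec:fem}
Let $\cT_0$ be a finite set of cells of a tensor product grid, and let $\Omega$ be the interior of their union. Let $\cT_h$ be obtained by $L\ge1$ uniform refinements. It has $N$ elements and mesh size $h$. The coefficients are positive and constant on each element of $\cT_h$. We put
\[
\gamma=h^2\beta .
\]

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\cT_0$, and $X\simeq Y$ if also $Y\lesssim X$. The notation $\tO(X)$ stands for a quantity $\lesssim X\log^\nu N$ with an absolute exponent $\nu$. Symmetric matrices are compared as quadratic forms. The Euclidean norm is $|\cdot|$, and $\|v\|_w^2=\sum_iw_iv_i^2$. Costs count exact real operations, including square roots, comparisons and random samples.

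Let $N_h$ be the lowest order hexahedral N\'ed\'elec space with zero tangential trace \cite{Monk}. We identify $\bu\in N_h$ with its vector of edge integrals $u_e=\int_e\bu\cdot\bm t_e\,ds$. These vanish unless $e$ is \emph{interior}, that is, surrounded by four elements of $\cT_h$. The gradient and the curl are represented by signed incidence matrices $\sG$ and $\sC$, so that $(\sC u)_f$ is the flux of $\CURL\bu$ through the face $f$.

For an elementwise constant function $g$, let $g_e$ and $g_f$ be its largest values on the elements containing the edge $e$ and the face $f$. Let $A$ be the matrix of $h\,a(\cdot,\cdot)$ on $N_h$. Scaling on each element gives
\begin{equation}\label{eq:lump}
u^tAu\simeq\sum_f\alpha_f(\sC u)_f^2+\sum_e\gamma_eu_e^2=\|\sC u\|_\alpha^2+\|u\|_\gamma^2 .
\end{equation}

We define a function $c$, constant on each $T\in\cT_0$, and the \emph{overlap} $\chi$ by
\begin{equation}\label{eq:chi}
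c|_T=\min_T\max(\alpha,\gamma),\qquad
\chi=\max\Bigl\{1,\ \max_{e\text{ interior}}\frac{\min(\alpha_e,\gamma_e)}{c_e}\Bigr\}.
\end{equation}

\begin{lem}\label{lem:chi}
We always have $\chi\le\max\{1,h^2/\ell^2\}$. Moreover, $\chi=1$ in each of the following cases:
\begin{itemize}
\item[(a)] on each $T\in\cT_0$, either $h^2\max_T\beta\le\min_T\alpha$ or $\beta$ is constant;
\item[(b)] on each $T\in\cT_0$, $\alpha$ is constant.
\end{itemize}
\end{lem}
\begin{proof}
We have $c|_T\ge\max(\min_T\alpha,\min_T\gamma)$. Hence $\gamma\le(h/\ell)^2c$ on all elements. In case (a) we have $\gamma\le c$, and in case (b) we have $\alpha\le c$. These inequalities are preserved by taking maxima around an edge.
\end{proof}

It is convenient to work in a box. Extend the initial grid to a box $\hO$ that contains $\overline\Omega$ in its interior, and refine it $L$ times. Outside $\Omega$, set $\alpha=\gamma=c=c_\infty$, where $c_\infty$ is the largest value of $\alpha$ and $\gamma$ in $\Omega$. Vectors in $N_h$ are extended by zero. From now on only incidence relations matter, so we identify the fine elements of $\hO$ with unit cubes of the integer lattice. For all faces and edges of $\hO$, put
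\begin{equation}\label{eq:weights}
r_f=\max(\alpha_f,c_f),\qquad w_e=\min(\gamma_e,c_e).
\end{equation}

Let $\cB$ be the space of face vectors that vanish on $\partial\hO$ and have zero net flux out of each cube. Let $U$ be the space of vectors $y$ on all edges of the closed box with $\sC y\in\cB$. It contains $N_h$ and all gradients. On $U$ we use the quadratic form
\begin{equation}
\widehat a(y)=\|\sC y\|_r^2+\|y\|_w^2 .
\end{equation}
An interior edge is \emph{soft} if $\gamma_e\le\chi c_e$, and \emph{hard} otherwise. The map $\Theta:U\to N_h$ keeps the values on soft edges and sets all other values to zero.

On a box grid, the kernel of $\sC$ consists of the gradients. There is also a linear map $R:\cB\to U$ with $\sC Rb=b$ whose cost is linear in the size of the grid. To define it, put a corner of the box at the origin. Set $u_3=0$ everywhere, $u_2=0$ on the plane $x_3=0$, and $u_1=0$ on the line $x_2=x_3=0$. Partial sums of $b$ determine $u_1$ on that plane, and then $u_1$ and $u_2$ on the planes above it. The remaining equations hold because $b$ has zero net flux out of each cube.

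\section{Multigrid algorithms}\label{sec:mg}
Throughout, $\eps=1/(L+2)$.

\subsection{Networks and local solvers}
A \emph{network} is an oriented multigraph with a diagonal matrix $\sW$ of positive conductances. We write $\sG$ for its incidence matrix and $\sL=\sG^t\sW\sG$ for its Laplacian. A flow $j$ has divergence $\sG^tj$ and energy $\en{j}^2=j^t\sW^{-1}j$. A \emph{circulation} is a flow with zero divergence.

For $d$ in the range of $\sG^t$, the flow of least energy with divergence $d$ is $\cE d=\sW\sG\sL^+d$. It is orthogonal in energy to all circulations. If $d$ is supported on a set of vertices and $\sS$ is the Schur complement of $\sL$ onto this set, then $\en{\cE d}^2=d^t\sS^+d$.

We quote two results for a connected network with $m$ edges. Each holds with probability at least $1-\eta$, for any prescribed $0<\eta\le1/2$, and with no restriction on the conductances.
\begin{itemize}
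\item[(G1)] In $m\log^{O(1)}(m/\eta)$ operations one can compute a sparse Cholesky factorization of a matrix between $\frac12\sL$ and $\frac32\sL$ \cite{KS}.
\item[(G2)] Given $n$ of the vertices, in $m\eps^{-2}\log^{O(1)}(m/\eta)$ operations one can compute a network on them with $O(n\eps^{-2}\log(m/\eta))$ edges, whose Laplacian lies between $e^{-\eps}\sS$ and $e^{\eps}\sS$ \cite[Theorem~2.2]{DKPRS}.
\end{itemize}
By (G1), $O(\log(2/\delta))$ preconditioned Richardson steps define a symmetric operator $Z$ with
\begin{equation}\label{eq:Z}
(1-\delta)\sL^+\le Z\le\sL^+ .
\end{equation}
Disconnected networks are treated component by component. We will make $\tO(N)$ calls to (G1) and (G2). With $1/\eta=\tO(N^2)$ large enough, they all succeed with probability at least $1-1/N$. We work on this event from now on.

Since the conductances are arbitrary, we need flows whose divergence is exact. They are obtained by the standard device of correcting along a spanning tree; compare \cite{KOSZ}.

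\begin{lem}\label{lem:flow}
For a network with $m=\tO(N)$ edges, we can construct a linear map $\cF$ such that
\begin{equation}\label{eq:flow}
\sG^t\cF d=d,\qquad\en{\cF d-\cE d}\le\eps\en{\cE d}
\end{equation}
for all $d$ in the range of $\sG^t$. The construction, and each application of $\cF$ or $\cF^t$, cost $\tO(m)$.
\end{lem}
\begin{proof}
Choose a spanning forest of maximum conductance. Let $Yd$ be the unique flow on this forest with divergence $d$. Take $\delta=\eps/(m+1)$ in \eqref{eq:Z}, and set
\[
\cF d=\sW\sG Zd+Y(d-\sL Zd).
\]
Its divergence is $d$. The flow $g=\sW\sG(\sL^+-Z)d$ satisfies $\en g\le\delta\en{\cE d}$, and $\cF d-\cE d=Y\sG^tg-g$.

The flow $Y\sG^tg$ sends each $g_e$ along the forest path between the ends of $e$. All edges of that path have conductance at least $\sW_{ee}$. Hence
\[
\en{Y\sG^tg}\le\sum_e|g_e|(m/\sW_{ee})^{1/2}\le m\en g ,
\]
which proves \eqref{eq:flow}. We extend $\cF$ to all vertex vectors by first subtracting the mean on each component. The costs follow from (G1), since $Y$ and $Y^t$ are summations along the forest.
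\end{proof}

We use two networks on $\hO$. In both, each edge is \emph{owned} by one unit cube that contains it.

The \emph{electric network} consists of the vertices and edges of the fine mesh, with conductances $w_e$. The owner of $e$ is a cube containing $e$ on which $c=c_e$.

The \emph{magnetic network} joins the center of each cube to the center of each of its faces $f\not\subset\partial\hO$. This edge has conductance $2/r_f$ and is owned by that cube. The circulations of this network are identified with the vectors $b\in\cB$, and their energy is $\|b\|_r^2$.

\subsection{Substructures and grid transfer operators}\label{subsec:transfer}
For $0\le k\le L$, the \emph{cells of level $k$} are the cubes of side $2^k$ in the refinement hierarchy of $\hO$. Thus level $0$ is the finest, and $c$ is constant on each of these cells. We add a single cell $\hO$ of level $L+1$, whose children are all the cells of level $L$.

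The following construction applies to either network. A cell $D$ owns the edges owned by its unit cubes. A \emph{terminal} of $D$ is a vertex incident both to an edge owned by $D$ and to an edge not owned by $D$. Terminals lie on $\partial D$. A cell of level $k\le L$ has $O(4^k)$ of them, and $\hO$ has none.

For a unit cube $D$, let $\cG_D$ be the network of the edges it owns. For a larger cell, let $\cU_D$ be the union of the networks $\cG_{D'}$ of its children. Let $\cG_D$ be the result of applying (G2) to $\cU_D$ and the terminals of $D$. Components with at most one terminal contribute no edges. The networks $\cG_D$ and $\cU_D$ connect the same pairs of terminals.

Let $\cN_k$ be the union of the $\cG_D$ of level $k$. Then $\cN_0$ is the original network, $\cN_{L+1}$ is empty, and
\begin{equation}\label{eq:size}
\cN_k\text{ has }\tO(N/2^k)\text{ edges}.
\end{equation}
Let $\cF_D$ be the map of Lemma~\ref{lem:flow} for $\cU_D$. By \eqref{eq:size}, all these objects are constructed in $\tO(N)$ operations.

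Let $x=(x_0,\dots,x_L)$, where $x_k$ is a vector on the edges of $\cN_k$. Starting with $j_{L+1}=0$, define flows $j_k$ on $\cN_k$ for $k=L,\dots,0$ as follows. For each cell $D$ of level $k+1$, let $d_D$ be the divergence of $j_{k+1}|_{\cG_D}$, and put
\begin{equation}\label{eq:transfer}
j_k|_{\cU_D}=g+\cF_D(d_D-\sG^tg),\qquad g=\sW^{1/2}\,x_k|_{\cU_D}.
\end{equation}
Here $\sG$ and $\sW$ belong to $\cU_D$. The flow \eqref{eq:transfer} has divergence $d_D$, so every $j_k$ is a circulation. We denote the linear map $x\mapsto j_0$ by $\Psi$ for the electric network and by $\Phi$ for the magnetic network.

Summing divergences over children gives, by induction, the following property.
\begin{itemize}
\item[(P)] Let $D$ have level $k$. The part of $j_0$ owned by $D$ has the same divergence as $j_k|_{\cG_D}$, and this divergence is supported on the terminals of $D$.
\end{itemize}
In particular, these divergences depend only on $(x_k,\dots,x_L)$. By \eqref{eq:size}, they can be computed for all cells of level $k$ in $\tO(N/2^k)$ operations. The transposed map has the same cost.

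\subsection{Coarse operators}\label{subsec:coarse}
Define $F=\Psi^tR\,\Phi$. Circulations are orthogonal to gradients in the Euclidean inner product. Therefore
\begin{equation}\label{eq:F}
z^tFx=J\cdot u\qquad\text{whenever }J=\Psi z\text{ and }\sC u=\Phi x .
\end{equation}
For a unit current loop $J$ and a unit flux loop $\sC u$, the right side is their linking number.

Fix $0\le k\le L$. Let $\omega$ be a closed edge, face or cell of level $k$. Choose a rooted spanning tree of the graph formed by its corners and its level $k$ edges. For an edge vector $u$, let $q_\omega(u)$ be the multilinear function on $\omega$ whose value at a corner is the signed sum of $u$ along the tree path from the root. Let $J_D$ be the part of $J$ owned by $D$. With $J$ and $u$ as in \eqref{eq:F}, define
\begin{equation}\label{eq:Fk}
z^tF_kx=\sum_{D\text{ of level }k}(\sG^tJ_D)\cdot q_D(u).
\end{equation}

The right side depends on $u$ only through the vector $\xi$ of its sums along the level $k$ edges. If a coarse gradient is added to $\xi$, all $q_D$ change, up to constants, by the restrictions of one continuous piecewise trilinear function. Since $\sG^tJ=0$, this does not change \eqref{eq:Fk}. Hence $F_k$ is well defined, and we may use any $\xi$ whose coarse curl gives the total fluxes of $\Phi x$ through the level $k$ faces.

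We can therefore apply $F_k$ in four steps:
\begin{enumerate}
\item compute these total fluxes, using (P) for the magnetic network;
\item obtain $\xi$ from the map $R$ of the level $k$ grid;
\item evaluate each $q_D$ at the electric terminals of $D$;
\item apply the transpose of $z\mapsto(\sG^tJ_D)_D$, using (P) for the electric network.
\end{enumerate}
Thus $F_k$ involves only coordinates of level at least $k$, and
\begin{equation}\label{eq:costFk}
F_k\text{ and }F_k^t\text{ are applied in }\tO(N/2^k)\text{ operations}.
\end{equation}

\subsection{W--cycle multigrid algorithm}
Let $V_k$ be the space of magnetic coordinates $(x_k,\dots,x_L)$, viewed as a coordinate subspace of $V_0$. With the absolute constant $C_*\ge1$ of Lemma~\ref{lem:compress} below, put
\[
s=C_*\eps^{-1}\sqrt{L+1},\qquad t_k=4^ks^2,\qquad K_k=t_kI+F_k^tF_k\quad\text{on }V_k .
\]
We also set
\begin{equation}\label{eq:lambda}
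\rho=(1+\eps)^4,\qquad\lambda_L=1,\qquad\lambda_k=\frac{\lambda_{k+1}}{\rho^2(1+\lambda_{k+1})^2}.
\end{equation}
The cycle $B_k:V_k\to V_k$ is defined in Figure~\ref{fig:cycle}.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
On the coarsest level, $B_Lg=K_L^{-1}g$.

\smallskip
For $k<L$, split $g=(g_k,g')$ with $g'\in V_{k+1}$, and compute
\begin{align*}
y&=B_{k+1}g',\\
y'&=\frac{4}{(1+\lambda_{k+1})^2}\bigl((1+\lambda_{k+1})\,y-B_{k+1}K_{k+1}y\bigr).
\end{align*}
Return $B_kg=\rho^{-1}\bigl(t_{k+1}^{-1}g_k,\ y'\bigr)$.
\end{minipage}}
\caption{The W--cycle}\label{fig:cycle}
\end{figure}

Let $K=I+F^tF$. Let $B$ be the operator given by $\lceil\rho s^2/\lambda_0\rceil$ Richardson steps for $K$, started at zero and preconditioned by $\rho^{-1/2}B_0$.

For the whole electric network, let $Z$ satisfy \eqref{eq:Z} with $\delta=1/2$, let $\cF$ be given by Lemma~\ref{lem:flow}, and put $\Gamma=I-\sG\cF^t$. Let $\Lambda$ be the diagonal matrix with entries $1/\gamma_e$ on hard edges and $0$ on soft edges. The preconditioner for $A$ is
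\begin{equation}\label{eq:M}
M^{-1}=\Lambda+(\Theta\sG)Z(\Theta\sG)^t+(\Theta\Gamma R\Phi)B(\Theta\Gamma R\Phi)^t .
\end{equation}

\section{Convergence analysis}\label{sec:analysis}
\subsection{Stability estimates}
We begin by comparing $A$ with $\widehat a$. This is the only estimate in which $\chi$ appears.

\begin{lem}\label{lem:aux}
Let $y\in U$ and $u\in N_h$, and let $v\in N_h$ be supported on hard edges. Then
\[
(\Theta y)^tA\,\Theta y\lesssim\chi\,\widehat a(y),\qquad
v^tAv\lesssim\|v\|_\gamma^2,\qquad
\widehat a(u)+\|u-\Theta u\|_\gamma^2\lesssim u^tAu .
\]
\end{lem}
\begin{proof}
On a soft edge, $\gamma_e\le\chi w_e$. On a hard edge, $w_e=c_e$, and \eqref{eq:chi} gives $\alpha_e\le\chi c_e<\gamma_e$. On an edge that is not interior, $\alpha_e=w_e=c_\infty$. Since $\alpha_f\le\alpha_e$ for $e\subset f$, we obtain
\[
\|\Theta y\|_\gamma^2+\|\sC(y-\Theta y)\|_\alpha^2\lesssim\chi\|y\|_w^2,\qquad
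\|\sC v\|_\alpha^2\lesssim\|v\|_\gamma^2 .
\]
With $\alpha_f\le r_f$ and \eqref{eq:lump}, this proves the first two estimates.

For the third, consider a face with $r_f>\alpha_f$. It belongs to a cube on which $c=r_f>\alpha$. By \eqref{eq:chi}, we have $\gamma\ge c$ on that cube. Hence $r_f(\sC u)_f^2\le4\sum_{e\subset f}\gamma_eu_e^2$. Summing over these faces and using $w_e\le\gamma_e$ and \eqref{eq:lump} completes the proof.
\end{proof}

The next lemma shows that $\Phi$ and $\Psi$ parametrize all circulations stably.

\begin{lem}\label{lem:frame}
Let $\Xi$ be $\Phi$ or $\Psi$. There is an absolute constant $C$ such that $\en{\Xi x}\le C|x|$ for all $x$, and every circulation $j$ equals $\Xi x$ for some $x$ with $|x|\le C\en j$.
\end{lem}
\begin{proof}
Consider \eqref{eq:transfer} on one cell $D$, and let $\cE$ belong to $\cU_D$. We have
\[
j_k|_{\cU_D}=(g-\cE\sG^tg)+\cE d_D+(\cF_D-\cE)(d_D-\sG^tg).
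\]
The first term is the orthogonal projection of $g$ onto the circulations of $\cU_D$, and it is orthogonal to the second. The third has norm at most $\eps(\en{\cE d_D}+\en g)$. By (G2), $\en{\cE d_D}^2\le e^\eps\en{j_{k+1}|_{\cG_D}}^2$. Also, $\en g$ is the Euclidean norm of $x_k|_{\cU_D}$. Summing over $D$ gives
\begin{equation}\label{eq:up}
\en{j_k}^2\le(1+C\eps)\bigl(\en{j_{k+1}}^2+|x_k|^2\bigr).
\end{equation}

Conversely, let $j_k$ be any circulation on $\cN_k$. For each $D$ of level $k+1$, the divergence $d_D$ of $j_k|_{\cU_D}$ is supported on the terminals of $D$. Let $j_{k+1}|_{\cG_D}$ be the flow of least energy in $\cG_D$ with this divergence. Its energy is at most $e^\eps\en{\cE d_D}^2$. Since $\sum_Dd_D=0$, the flow $j_{k+1}$ is a circulation.

Put $g=j_k|_{\cU_D}-\cF_Dd_D$ and $x_k|_{\cU_D}=\sW^{-1/2}g$. Then $\sG^tg=0$, so \eqref{eq:transfer} holds. Moreover,
\[
\en g\le\en{j_k|_{\cU_D}-\cE d_D}+\eps\en{\cE d_D}.
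\]
The two flows on the right are orthogonal and add up to $j_k|_{\cU_D}$. Therefore
\begin{equation}\label{eq:down}
\en{j_{k+1}}^2+|x_k|^2\le(1+C\eps)\en{j_k}^2 .
\end{equation}
We iterate \eqref{eq:up} and \eqref{eq:down}, and use $(1+C\eps)^{L+1}\le e^C$.
\end{proof}

We now turn to the main analytic estimate. In it, $|\cdot|_\omega$ is the Euclidean norm over the fine vertices, edges or faces contained in a closed set $\omega$. The bound on a cell involves no neighboring cell, which is what permits arbitrary jumps in $c$. On coarse edges, the construction is the familiar splitting into an average and a gradient \cite{Tos,DW}, also used in \cite{Oh}.

\begin{lem}\label{lem:gauge}
Let $0\le k\le L$. For every edge vector $u$ on $\hO$ there is a vertex function $p$ such that
\begin{equation}\label{eq:gauge}
|u-\sG q_D(u)-\sG p|_D^2\le C(k+1)4^k\,|\sC u|_D^2
\end{equation}
for all cells $D$ of level $k$, with an absolute constant $C$.
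\end{lem}
\begin{proof}
All constants in this proof are absolute. Let $H=2^k$, and write $q_\omega=q_\omega(u)$. Set $p=0$ at the level $k$ vertices. Then treat the edges, the faces and the cells $\omega$ of level $k$, in this order. In the relative interior of $\omega$, choose $p$ to minimize
\[
|u-\sG q_\omega-\sG p|_\omega ,
\]
keeping the values already chosen on its relative boundary. The minimizer is unique, and $p|_\omega$ is a linear function of $u|_\omega$ alone.

Fix $D$. Suppose that $u=\sG\varphi$ on $D$, and let $\varphi_H$ be the trilinear interpolant of $\varphi$ at the corners of $D$. Then $q_\omega-\varphi_H$ is constant on each $\omega\subset D$. Induction on the dimension of $\omega$ shows that $p=\varphi-\varphi_H$ on $D$, and that all the minima are zero. By linearity, neither side of \eqref{eq:gauge} changes when a gradient is subtracted from $u|_D$. We may therefore assume that $\sG^tu=0$, where $\sG$ now refers to the grid graph of $D$ alone.

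Let $u_i$ be the part of $u$ on edges of direction $i$. Let $\partial_i$ be the forward difference in direction $i$, mapping functions on $\{0,\dots,H\}$ to functions on $\{0,\dots,H-1\}$. The components of $\sC u$ are $\partial_iu_j-\partial_ju_i$, and $\sG^tu=\sum_i\partial_i^tu_i$. Operators in different directions commute, so $\partial_iu_j\cdot\partial_ju_i=\partial_i^tu_i\cdot\partial_j^tu_j$ for $i\ne j$. The mixed terms cancel, and we get
\[
|\sC u|_D^2=|\sC u|_D^2+|\sG^tu|_D^2=\sum_i\Bigl(|\partial_i^tu_i|^2+\sum_{j\ne i}|\partial_ju_i|^2\Bigr).
\]
Since $-u_i$ is a partial sum of $\partial_i^tu_i$, we also have $|u_i|\le H|\partial_i^tu_i|$.

For a function $\phi$ on $\{0,\dots,H\}^2$, the discrete Sobolev inequality \cite[Section~4.9]{BS} states that
\[
\max\phi^2\lesssim(1+\log H)\bigl(|\partial_1\phi|^2+|\partial_2\phi|^2+H^{-2}|\phi|^2\bigr).
\]
Apply it to $u_i$ on each slice orthogonal to direction $i$, and sum over the slices. With $X=(k+1)|\sC u|_D^2$, we find that the sum of $u_e^2$ along any grid line of $D$ is $\lesssim X$.

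Let $\omega\subset D$ have dimension $n\ge1$. Its fine edges lie on $O(H^{n-1})$ grid lines. By the Cauchy--Schwarz inequality, the corner values of $q_\omega$ are $O((HX)^{1/2})$. Hence each of the $O(H^n)$ entries of $\sG q_\omega$ is $O((X/H)^{1/2})$. It follows that
\begin{equation}\label{eq:data}
|u|_\omega^2+|\sG q_\omega|_\omega^2\lesssim H^{n-1}X .
\end{equation}

We prove by induction on $n$ that
\begin{equation}\label{eq:ind}
|\sG p|_\omega^2+H^{-2}|p|_\omega^2\lesssim H^{n-1}X .
\end{equation}
For $n=0$ the left side vanishes. For $n\ge1$, let $P_i$ be linear interpolation between the two facets of $\omega$ orthogonal to its $i$th direction. The transfinite interpolant
\[
\widetilde p=p-\prod_{i=1}^n(I-P_i)\,p
\]
agrees with $p$ on the boundary of $\omega$. Expanding the product writes $\widetilde p$ as a signed sum of at most $26$ terms. Each is the restriction of $p$ to a lower dimensional face $\omega'$ of $\omega$, multiplied by linear functions of the remaining variables with values in $[0,1]$. By the induction hypothesis,
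\[
|\sG\widetilde p|_\omega^2\lesssim\sum_{\omega'}H^{n-\dim\omega'}\bigl(|\sG p|_{\omega'}^2+H^{-2}|p|_{\omega'}^2\bigr)\lesssim H^{n-1}X .
\]
The minimizing property of $p$ and \eqref{eq:data} now give
\begin{equation}\label{eq:res}
|u-\sG q_\omega-\sG p|_\omega^2\le|u-\sG q_\omega-\sG\widetilde p|_\omega^2\lesssim H^{n-1}X .
\end{equation}
By \eqref{eq:data} again, $|\sG p|_\omega^2\lesssim H^{n-1}X$. Summation along lines starting on a facet $\omega'$ gives $|p|_\omega^2\lesssim H|p|_{\omega'}^2+H^2|\sG p|_\omega^2$. This proves \eqref{eq:ind}. For $\omega=D$, the estimate \eqref{eq:res} is \eqref{eq:gauge}.
\end{proof}

\begin{lem}\label{lem:compress}
There is an absolute constant $C_*\ge1$ such that, in the Euclidean operator norm,
\[
\|F-F_k\|\le C_*2^k\sqrt{k+1},\qquad0\le k\le L .
\]
\end{lem}
\begin{proof}
Let $J=\Psi z$, $b=\Phi x$ and $u=Rb$. Take $p$ from Lemma~\ref{lem:gauge}. Since $J\cdot\sG p=0$, equations \eqref{eq:F} and \eqref{eq:Fk} give
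\[
z^t(F-F_k)x=\sum_DJ_D\cdot\bigl(u-\sG q_D(u)-\sG p\bigr).
\]
Let $c_D$ be the value of $c$ on $D$. By \eqref{eq:weights} and the choice of owners, $w_e\le c_D$ for the edges owned by $D$, and $r_f\ge c_D$ for the faces contained in $D$. Each face lies in at most two cells. Hence
\begin{align*}
|z^t(F-F_k)x|&\le C2^k\sqrt{k+1}\sum_D\bigl(c_D^{-1/2}|J_D|\bigr)\bigl(c_D^{1/2}|b|_D\bigr)\\
&\le C2^k\sqrt{k+1}\,\|J\|_{1/w}\,\|b\|_r .
\end{align*}
Lemma~\ref{lem:frame} bounds the product of the last two norms by $C|z||x|$.
\end{proof}

\subsection{Convergence analysis of the W--cycle multigrid algorithm}
We first estimate the cycle itself.

\begin{lem}\label{lem:cycle}
The operators $B_k$ and $B$ are symmetric, and
\[
\lambda_kK_k^{-1}\le B_k\le K_k^{-1},\qquad\lambda_0^{-1}\le e^8(1+3L),\qquad\tfrac12K^{-1}\le B\le K^{-1}.
\]
The operator $B$ is set up and applied in $\tO(N)$ operations.
\end{lem}
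\begin{proof}
By Lemma~\ref{lem:compress}, $\|F-F_k\|\le\eps\sqrt{t_k}$. Thus the vectors $(\sqrt{t_k}\,x,Fx)$ and $(\sqrt{t_k}\,x,F_kx)$ differ by at most $\eps$ times the norm of either. On $V_0$ this gives
\begin{equation}\label{eq:shift}
\rho^{-1/2}(t_kI+F^tF)\le t_kI+F_k^tF_k\le\rho^{1/2}(t_kI+F^tF).
\end{equation}
The restriction of $t_{k+1}I+F_{k+1}^tF_{k+1}$ to $V_k$ is the block diagonal matrix $K_k'=t_{k+1}I\oplus K_{k+1}$. Using \eqref{eq:shift} for $k$ and $k+1$, and $t_{k+1}=4t_k$, we obtain
\begin{equation}\label{eq:twolevel}
\rho^{-1}K_k\le K_k'\le4\rho K_k .
\end{equation}

The bounds on $B_k$ hold for $k=L$. Assume them for $k+1$, and write $\lambda=\lambda_{k+1}$. In Figure~\ref{fig:cycle} we have $y'=\pi(B_{k+1}K_{k+1})K_{k+1}^{-1}g'$, where
\[
\pi(t)=\frac{4t(1+\lambda-t)}{(1+\lambda)^2}.
\]
The map $g'\mapsto y'$ is symmetric. The polynomial $\pi$ maps $[\lambda,1]$ into $[4\lambda/(1+\lambda)^2,1]$. Hence
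\[
\frac{4\lambda}{(1+\lambda)^2}(K_k')^{-1}\le\rho B_k\le(K_k')^{-1}.
\]
With \eqref{eq:twolevel} and \eqref{eq:lambda}, this proves the bounds for $k$. Furthermore,
\[
\lambda_k^{-1}=\rho^2\bigl(\lambda_{k+1}^{-1}+2+\lambda_{k+1}\bigr)\le\rho^2\bigl(\lambda_{k+1}^{-1}+3\bigr).
\]
Since $\rho^{2L}\le e^8$, the bound on $\lambda_0^{-1}$ follows.

By \eqref{eq:shift}, $\rho^{-1/2}K\le K_0\le\rho^{1/2}s^2K$. The spectrum of $\rho^{-1/2}B_0K$ therefore lies in $[\lambda_0/(\rho s^2),1]$. After the $O(L^4)$ Richardson steps that define $B$, the spectrum of $BK$ lies in $[1-e^{-1},1]$.

It remains to count operations. By Section~\ref{subsec:coarse}, $F_L=PQ$, where $Q$ gives the fluxes through the faces of the initial grid of $\hO$. The number of these faces is $\lesssim1$. The maps $P$, $Q$ and their transposes cost $\tO(N/2^L)$. We precompute the small matrices $P^tP$ and $QQ^t$, and use
\[
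K_L^{-1}=t_L^{-1}\Bigl(I-Q^t\bigl(t_LI+P^tPQQ^t\bigr)^{-1}P^tPQ\Bigr).
\]
Thus $B_L$ costs $\tO(N/2^L)$. By \eqref{eq:size} and \eqref{eq:costFk}, one call of $B_k$ costs $\tO(N/2^k)$ in addition to two calls of $B_{k+1}$. The cost of $B_0$ is therefore
\[
\sum_{k=0}^L2^k\,\tO(N/2^k)=\tO(N).
\]
A multiplication by $K$ also costs $\tO(N)$. Since $L\le\log_8N$, so does an application of $B$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\cT_h$, with $N$ elements, be a uniform refinement of a fixed mesh $\cT_0$ of axis-parallel bricks as in Section~\ref{sec:fem}. Let $\alpha$ and $\beta$ be any positive functions that are constant on each element of $\cT_h$, and let $\chi$ be given by \eqref{eq:chi}. With probability at least $1-1/N$, the symmetric preconditioner \eqref{eq:M} is constructed in $\tO(N)$ exact operations, is applied in $\tO(N)$ exact operations, and satisfies
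\begin{equation}\label{eq:main}
A^{-1}\lesssim M^{-1}\lesssim\chi A^{-1}.
\end{equation}
All constants depend only on $\cT_0$.
\end{thm}
\begin{proof}
The costs follow from Section~\ref{sec:mg} and Lemma~\ref{lem:cycle}. For \eqref{eq:main} we use the additive Schwarz identity in its auxiliary space form; see \cite[Section~2]{HX}. It gives
\begin{equation}\label{eq:AS}
u^tMu=\min\bigl(\|v\|_\gamma^2+p^tZ^+p+x^tB^{-1}x\bigr),
\end{equation}
provided that every $u\in N_h$ has a representation
\begin{equation}\label{eq:rep}
u=v+\Theta\,(\sG p+\Gamma R\Phi x)
\end{equation}
with $v$ supported on hard edges and $p$ of mean zero. The minimum is taken over these representations. By \eqref{eq:Z} and Lemma~\ref{lem:cycle}, the expression minimized in \eqref{eq:AS} is equivalent to
\[
\Sigma(v,p,x)=\|v\|_\gamma^2+\|\sG p\|_w^2+|x|^2+|Fx|^2 .
\]

We first estimate $\Gamma$. By Lemma~\ref{lem:flow}, $\Gamma^t=I-\cF\sG^t$ maps flows to circulations, and its norm with respect to $\|\cdot\|_{1/w}$ is at most $1+\eps$. With Lemma~\ref{lem:frame}, we get for every edge vector $y$
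\[
\|\Gamma y\|_w=\sup_{g\ne0}\frac{\Gamma^tg\cdot y}{\|g\|_{1/w}}
\le(1+\eps)\sup_{\substack{\sG^tJ=0\\ J\ne0}}\frac{J\cdot y}{\|J\|_{1/w}}\lesssim|\Psi^ty| .
\]
Since $\sC\Gamma=\sC$, it follows that
\begin{equation}\label{eq:bound}
\widehat a(\Gamma R\Phi x)=\|\Phi x\|_r^2+\|\Gamma R\Phi x\|_w^2\lesssim|x|^2+|Fx|^2 .
\end{equation}
Also $\widehat a(\sG p)=\|\sG p\|_w^2$. By Lemma~\ref{lem:aux}, every representation \eqref{eq:rep} therefore satisfies
\begin{equation}\label{eq:upper}
u^tAu\lesssim\chi\,\Sigma(v,p,x).
\end{equation}

Conversely, let $u\in N_h$. By Lemma~\ref{lem:frame}, there is $x$ with $\Phi x=\sC u$ and $|x|\lesssim\|\sC u\|_r$. By \eqref{eq:F}, $Fx=\Psi^tu$, and Lemma~\ref{lem:frame} gives $|Fx|\lesssim\|u\|_w$. The vector $u-\Gamma R\Phi x$ has zero curl, so it equals $\sG p$ for some $p$ of mean zero. By \eqref{eq:bound}, $\|\sG p\|_w^2\lesssim\widehat a(u)$. With $v=u-\Theta u$, we have a representation \eqref{eq:rep}, and Lemma~\ref{lem:aux} yields
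\begin{equation}\label{eq:lower}
\Sigma(v,p,x)\lesssim\|u-\Theta u\|_\gamma^2+\widehat a(u)\lesssim u^tAu .
\end{equation}
From \eqref{eq:AS}, \eqref{eq:upper} and \eqref{eq:lower} we obtain $\chi^{-1}A\lesssim M\lesssim A$, which is \eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor:solve}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-1/N$, the following holds for all right-hand sides and all $0<\delta<1$. The conjugate gradient method preconditioned by $M^{-1}$ reduces the energy error by the factor $\delta$ in
\[
\tO(N)\,\sqrt\chi\,\log(2/\delta)
\]
operations, and $\sqrt\chi\le\max\{1,h/\ell\}$. In particular, the cost is $\tO(N)\log(2/\delta)$, uniformly in both coefficients, if $h\le\ell$, or if one of the two coefficients is constant on every element of $\cT_0$.
\end{cor}
\begin{proof}
Combine \eqref{eq:main} and Lemma~\ref{lem:chi} with the usual error bound for conjugate gradients.
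\end{proof}

\section{Concluding remarks}\label{sec:conclusions}
We have shown that roughness and high contrast in both coefficients do not by themselves prevent the solution of three-dimensional $\HCurl$ problems in nearly linear time. Our bound depends on the coefficients only through the overlap $\chi$. For the model problem of \cite{Oh}, where $\beta=1$, we have $\chi=1$ for every elementwise constant $\alpha$ and every mesh size, on convex and nonconvex unions of bricks alike. The method is different from the V--cycle methods of that paper, and we make no claim about their behavior under jumps.

The result has several limits. The initial mesh is fixed, and the elements are lowest order bricks. The length $\ell$ uses the extreme values on an initial element, and our theorem does not give nearly linear cost under the weaker pointwise condition $h^2\beta\le\alpha$. We prove no lower bound in terms of $\chi$, although the reductions in \cite{DKPZ,Aug} for related systems suggest that some restriction is needed. Finally, this is a complexity result in exact arithmetic. The power of the logarithm is large and has not been optimized, rounding errors are not analyzed, and the method has not been tested numerically.

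\end{document}
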